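# Reinforcement Learning in Low-Rank MDPs Reduces to Single-State Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-Rank MDPs with unknown features are a basic model for exploration with representation learning. Their theory accommodates arbitrary state spaces, but it either pays for the number of actions or imposes special structure on them. We treat *every* finite feature class Φ on *every* action space. We show that the minimax sample complexity of reinforcement learning matches that of the hardest bandit problem that Φ induces at a single state. The match holds up to a factor of poly(d, H)·log|Φ| and a rescaling of the accuracy by poly(d, H), where d is the rank and H is the horizon. The upper bound comes from a model-free, oracle-efficient reduction, BanditLift, which accepts any bandit algorithm as a black box and preserves its rate. In particular, it attains the optimal dependence on the accuracy for continuous actions. The reduction simulates the bandit algorithm on learned value functions and explores with a spanner of the errors those functions might contain. We also show that the equivalence fails by an exponential factor if feature realizability is replaced by Bellman completeness, even when the transitions have low rank.

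## 1 Introduction

An agent in an unfamiliar environment faces two search problems. It must find the states that matter, and at each state it must find the actions that matter. The first is the subject of reinforcement learning with rich observations (Jiang et al., 2017; Agarwal et al., 2020; Mhammedi et al., 2023). The second is the subject of structured bandits (Russo and Van Roy, 2013; Lattimore and Szepesvári, 2020; Foster et al., 2021). Applications such as control from images pose both at once, which raises three questions.

1. For which representations and action spaces is sample-efficient learning possible, and at what rate?
2. What should replace uniformly random actions when there are too many actions to try?
3. Can a method for exploring actions be combined efficiently with representation learning, without a new analysis for each method?

We study these questions in the *Low-Rank MDP*, where transitions factor through an unknown feature map belonging to a known class Φ. For this model, Mhammedi et al. (2023) gave VoX, an oracle-efficient algorithm that needs no model of the next-state distribution. Available guarantees are limited in one of two ways.

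1. They grow polynomially with the number of actions (Jiang et al., 2017; Agarwal et al., 2020; Modi et al., 2021; Uehara et al., 2022; Mhammedi et al., 2023).
2. They rely on a particular sufficient condition, such as a linear action embedding (Agarwal and Zhang, 2022), smoothness (Oprescu et al., 2024), or bounded eluder dimension (Wang et al., 2020).

There is also an obvious *necessary* condition. Freeze one state and set the horizon to one. What remains is a bandit problem with no contexts and no dynamics, and it must be learnable.

**Contributions.** We prove that this necessary condition is sufficient, and that it determines the rate. Let $\mathsf N_{\rm B}$ be the sample complexity of the hardest single-state bandit, and let $\mathsf N_{\rm RL}$ be that of reinforcement learning. Then

$$
\mathsf N_{\rm B}(6\varepsilon)\;\le\;\mathsf N_{\rm RL}(\varepsilon)\;\le\;\tilde O\big(d^2H^2(d+\log|\Phi|)\big)\cdot\big(\mathsf N_{\rm B}(\eta)+\eta^{-2}\big),
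\qquad \eta=\tilde\Theta\Big(\frac{\varepsilon}{d^{7/2}H^3}\Big).
$$

Our algorithm, BanditLift, attains the upper bound using any given bandit algorithm, a regression oracle, and an adversarial least-squares objective of the kind used by VoX. Table 1 lists some consequences.

We also mark a limit of the phenomenon. There are Bellman complete classes with low-rank transitions for which every single-state bandit is easy, but reinforcement learning requires $\Omega(2^H)$ episodes.

| Dependence of features on the action | Earlier approaches | BanditLift |
|---|---|---|
| $A$ actions | $A/\varepsilon^2$ (OLIVE), $A^2/\varepsilon^2$ (VoX) | $A/\varepsilon^2$ |
| Linear in an $m$-dimensional embedding | posterior sampling (Agarwal and Zhang, 2022) | $m^2/\varepsilon^2$ |
| $\beta$-Hölder on $[0,1]^m$, $\beta\le1$ | model-based, larger exponent (Oprescu et al., 2024) | $\varepsilon^{-(2+m/\beta)}$, optimal |
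| A ReLU unit on the ball in $\mathbb R^m$ | $e^{\Omega(m)}$ by discretization or eluder dimension | $m^2/\varepsilon^2$ |
| **Arbitrary** | none known to us | $\mathsf N_{\rm B}(\eta)+\eta^{-2}$ |

*Table 1: Sample complexity with unknown features. Logarithms and polynomial factors in $d$, $H$ and $\log|\Phi|$ are omitted. In the Hölder row, $m$ and $\beta$ are constants.*

**Organization.** Section 2 defines the model and the two learning problems. Section 3 describes the obstacles, the algorithm and the results. Section 4 discusses what remains open. Proofs are in the appendix.

## 2 Problem Setting

### 2.1 Low-Rank MDP Model

The state space $\mathcal X$ and the action space $\mathcal A$ are arbitrary. We assume that all maps are measurable and that maxima over actions are attained. This is automatic for finite spaces, and no bound depends on their sizes.

An episode starts from an unknown distribution and has $H$ steps. Transitions satisfy
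$$T_h(\cdot\mid x,a)=\langle\phi^\star_h(x,a),\mu^\star_{h+1}(\cdot)\rangle,$$
where $\phi_h^\star(x,a)\in\mathbb R^d$ and $\mu^\star_{h+1}$ is a vector of signed measures. The reward $r_h\in[-1,1]$ has conditional mean $\langle\theta_h^\star,\phi_h^\star(x_h,a_h)\rangle$, with $\|\theta_h^\star\|\le1$. None of $\phi^\star,\mu^\star,\theta^\star$ is known. We write $J(\pi)$ for the expected total reward, $J^\star$ for its maximum, and $V_h^\star$ for the optimal value function.

We adopt the assumptions of Mhammedi et al. (2023), other than finiteness of $\mathcal A$.

**Assumption 2.1 (Realizability and normalization).** The learner has a finite class $\Phi$ of maps $\mathcal X\times\mathcal A\to\mathbb R^d$ that contains every $\phi_h^\star$. All $\phi\in\Phi$ satisfy $\|\phi(x,a)\|\le1$. Moreover, $\|\int v\,d\mu_h^\star\|\le\sqrt d$ for all $v:\mathcal X\to[0,1]$.

Define
$$\mathcal F=\{(x,a)\mapsto\langle\theta,\phi(x,a)\rangle:\ \|\theta\|\le1,\ \phi\in\Phi\}.$$
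For bounded $v$, let $P_hv(x,a)=\mathbb E[v(x_{h+1})\mid x_h=x,a_h=a]$. Splitting $v$ into its positive and negative parts gives
$$P_hv=\langle\theta_v,\phi_h^\star\rangle,\qquad\|\theta_v\|\le2\sqrt d\,\|v\|_\infty. \tag{1}$$

### 2.2 Online Reinforcement Learning and Single-State Bandits

The learner executes policies from the initial distribution and cannot reset to intermediate states. Let $\mathsf N_{\rm RL}(\varepsilon)$ be the least number of episodes with which some learner finds an $\varepsilon$-optimal policy, with probability at least $9/10$, in every MDP as above of horizon at most $H$.

**Definition 2.2.** An *$(n,\eta)$-bandit algorithm* for a class $\mathcal F$ receives a state $x$ and adaptively pulls $n$ actions. Pulling $a$ returns a fresh $\pm1$ reward with mean $f(x,a)$, for an unknown $f\in\mathcal F$. The algorithm then recommends an action $\hat a$. For every $x$ and $f$, it must satisfy $f(x,\hat a)\ge\max_af(x,a)-\eta$ with probability at least $3/4$. The least such $n$ is $\mathsf N_{\rm B}(\eta)$.

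Such an algorithm need not estimate $f$, identify $\phi$, or generalize from one state to another.

**Additional preliminaries.** Our value functions and policies are randomized. Each time one is evaluated at $x$, the learner draws an independent seed $\omega$, and we call $s=(x,\omega)$ a *seeded state*. For functions of seeded states, $P_h$ also averages over the seed, so (1) still holds. The notation $\tilde O$ hides factors polylogarithmic in $n,d,H,1/\varepsilon$ and $\log(|\Phi|/\delta)$.

## 3 BanditLift: Algorithm and Main Results

### 3.1 Challenges and Related Work

With few actions, uniformly random play gives one dataset on which every candidate value function can be backed up and maximized. Both elimination methods (Jiang et al., 2017) and representation learning methods (Modi et al., 2021; Zhang et al., 2022; Mhammedi et al., 2023) depend on this. A bandit algorithm offers much less. The actions it tries depend on the reward it is optimizing, and we cannot afford one run for each candidate value function.

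Stacking bandit algorithms layer by layer also fails. A black-box algorithm that makes $n$ pulls is only guaranteed to tolerate a reward bias of order $n^{-1/2}$. Each layer would therefore demand more accuracy from the next one, and the demands compound. Theorem 3.4 shows that this compounding can be unavoidable.

The usual remedy is an exploration bonus equal to the largest error consistent with the data (Wang et al., 2020). With unknown features, this bonus can be vacuous. Each plausible error may be supported on a rare set of states, while the union of those sets is everything.

### 3.2 The BanditLift Algorithm

Fix an $(n,\eta)$-bandit algorithm $\mathsf B$ with $\eta\le1/2$. We use the parameters
$$
L=\lceil\log_2(1/\eta)\rceil,\qquad R=\lceil\log_2(L/\eta)\rceil,\qquad M=LR\,(n+\lceil\eta^{-2}\rceil),
$$
$$
\sigma=\frac1{28d^{3/2}H},\qquad \lambda=\frac1{20M},\qquad \rho^2=\frac\lambda{5000d},\qquad K=1+\Big\lceil2dH\log_2\Big(2+\frac{72dH^2}{\eta^2}\Big)\Big\rceil .
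$$
Let $N\geq 2$ be the least integer with $N\ge c\rho^{-2}\big(d\log N+\log(KH|\Phi|/\delta)\big)$, where $c$ is a large absolute constant. Rewards are multiplied by $\sigma$ so that all regression targets lie in $\mathcal F$.

**Rehearsal.** Given a guess $g$ for the action values at $x$, we run $\mathsf B$ against $g$ in simulation and record the actions it asks about. This uses no episodes.

> **Algorithm 1: Rehearse$(x,g)$**, for $g:\mathcal A\to[-1,1]$
>
> 1. For each $j\in[L]$, run $\mathsf B$ at $x$ independently $R$ times. Answer each pull $a$ with a fresh $\pm1$ variable of mean $2^{-j}g(a)$.
> 2. Let $S$ list all pulls, with multiplicity, together with $\lceil\eta^{-2}\rceil$ copies of each recommendation. Thus $|S|=M$.
> 3. Let $\hat a$ be the recommendation with the largest value of $g$. Return $(S,\hat a)$.

Suppose that the true function $f$ is close to $g$ on $S$. Then $\mathsf B$ could not have distinguished the simulation from a real run, so its guarantee applies to $f$. Lemma C.1 shows that, with high probability,
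$$\max_af(x,a)\le g(\hat a)+7\eta\Big(1+\sum_{a\in S}(f(x,a)-g(a))^2\Big). \tag{2}$$
The scales $2^{-j}$ make this bound degrade gradually as the error grows. This is what preserves the rate of $\mathsf B$.

**A spanner of errors.** As a function of the state, the last term of (2) is an unknown member of a known family $\mathcal E$ of nonnegative *error functions*. We do not try to dominate this family pointwise. The previous layer sees an error $e$ only through its backup, and all backups lie in one $d$-dimensional space. So fewer than $2d$ members of $\mathcal E$ span all the backups with bounded coefficients. Three times their sum will be our bonus.

To find these members, take transitions $(x_i,a_i,s_i')_{i\le N}$ and define
$$\mathcal L(u;e)=\frac1N\sum_i\big(u(x_i,a_i)-e(s_i')\big)^2,\qquad \hat u_e\in\arg\min_{u\in\mathcal F}\mathcal L(u;e).$$
For a finite set $I\subseteq\mathcal E$, let
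$$\Delta(e;I)=\min_{\beta\in\mathbb R^I}\Big\{\mathcal L\Big(\sum_{e'\in I}\beta_{e'}\hat u_{e'};\,e\Big)+\lambda\|\beta\|^2\Big\}-\min_{u\in\mathcal F}\mathcal L(u;e). \tag{3}$$

> **Algorithm 2: BonusSpanner$(\mathcal E,\text{transitions})$**
>
> Start from $I=\varnothing$ and repeat:
>
> 1. While some $e\in I$ has $\Delta(e;I\setminus\{e\})\le2\lambda$, delete one such $e$.
> 2. Find $e\in\arg\max_{e\in\mathcal E}\Delta(e;I)$. If $\Delta(e;I)\le8\lambda$, return $I$. Otherwise insert $e$.

**Putting everything together.** The spanner leaves a residual whose backup is small only on the sampled state-action pairs. However, this backup is itself a member of $\mathcal F$. Applying (2) with $g=0$ therefore controls it at *all* actions, at the cost of one more error term at the previous layer. We add that term to the previous layer's error family. Errors then accumulate additively over the horizon.

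> **Algorithm 3: BanditLift**
>
> Let $\pi^0$ be arbitrary. For $k=1,\dots,K$, let $\bar\pi$ be the uniform mixture of $\pi^0,\dots,\pi^{k-1}$, set $U_{H+1}=0$, and do the following for $h=H,\dots,1$.
>
> 1. **Regression.** Start an online regression oracle. For $t=1,\dots,N$, receive its predictor $g_t:\mathcal X\times\mathcal A\to[-1,1]$. Roll in to $x_h$ with $\bar\pi$. Play a uniformly random entry $a_h$ of the list returned by Rehearse$(x_h,g_t(x_h,\cdot))$. Give the oracle the example $(x_h,a_h)$ with label $\sigma r_h+U_{h+1}(s_{h+1})$.
>
> 2. **Policy and value.** A seed consists of a uniform index $t\in[N]$ and the randomness for two rehearsals. For $s=(x,\omega)$, put $g_s=g_t(x,\cdot)$ and $(S_s,\hat a_s)=$ Rehearse$(x,g_s)$. Let $S_s^0$ be the list returned by Rehearse$(x,0)$. At layer $h$, the policy $\pi^k$ plays $\hat a_s$. Let $W_h(s)$ be $g_s(\hat a_s)$ clipped to $[-\sigma(H-h+1),\,\sigma(H-h+1)]$.
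>
> 3. **Error functions.** For $f,f'\in\mathcal F$, put
> $$\tilde e_{f,f'}(s)=\min\Big\{2\sigma H,\ 7\eta\sum_{a\in S_s}(f(x,a)-g_s(a))^2+7\eta\sum_{a\in S_s^0}f'(x,a)^2\Big\}.$$
>
> 4. **Bonus.** If $h=1$, set $b_1=0$. Otherwise:
>    - Draw $N$ seeded states at layer $h$ using $\bar\pi$, and write $\hat{\mathbb E}$ for their empirical mean. Let $\mathcal E$ consist of the functions $\tilde e_{f,f'}/\max\{1,\hat{\mathbb E}\tilde e_{f,f'}/(29\eta)\}$.
>    - Draw $N$ transitions from layer $h-1$. For each, roll in with $\bar\pi$ and play a uniformly random entry of the list returned by Rehearse$(x_{h-1},0)$.
>    - Set $I_h=$ BonusSpanner$(\mathcal E,\text{transitions})$ and $b_h=3\sum_{e\in I_h}e$.
>
> 5. Set $U_h=W_h+b_h$.
>
> Finally, run each of $\pi^1,\dots,\pi^K$ for $N$ episodes and return the empirically best one.

We require the regression oracle to have square-loss regret $O(\log|\Phi|+d\log N)$ against $\mathcal F$. Exponential weights on a $1/N$-net of $\mathcal F$ achieves this (Cesa-Bianchi and Lugosi, 2006, Chapter 3). The statistical results below therefore need no further assumption.

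### 3.3 Main Guarantee for BanditLift

**Theorem 3.1 (Main theorem).** Let Assumption 2.1 hold and let $\varepsilon,\delta\in(0,1)$. For a sufficiently large absolute constant $C$, set
$$\eta=\frac{\varepsilon}{C\,d^{7/2}H^3\log(2dH/\varepsilon)}.$$
Given any $(n,\eta)$-bandit algorithm for $\mathcal F$, BanditLift returns a policy $\hat\pi$ with $J(\hat\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. The number of episodes is
$$\tilde O\Big(d^2H^2\,\big(d+\log(|\Phi|/\delta)\big)\,\big(n+\eta^{-2}\big)\Big).$$

**Corollary 3.2 (Characterization).** For every $\Phi$ and every action space, with $\eta$ as above,
$$\mathsf N_{\rm B}(6\varepsilon)\le\mathsf N_{\rm RL}(\varepsilon)\le\tilde O\Big(d^2H^2(d+\log|\Phi|)\big(\mathsf N_{\rm B}(\eta)+\eta^{-2}\big)\Big).$$

In particular, consider any family of problems in which $d$, $H$ and $\log|\Phi|$ are polynomially bounded. It is learnable from polynomially many episodes if and only if its single-state bandits are learnable from polynomially many pulls. The term $\eta^{-2}$ does not affect the rate unless the features ignore the action altogether (Appendix F).

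**Efficiency.** Apart from simulating $\mathsf B$, evaluating features and predictors, and polynomial-time arithmetic, BanditLift makes $KHN$ online regression updates and $\tilde O(d^2H^2)$ maximizations of (3). It never enumerates actions, and only $\mathsf B$ searches over $\mathcal A$.

The minimum over $\beta$ in (3) has a closed form. Hence each maximization is a single joint optimization over $(f,f',u)\in\mathcal F^3$, which also supplies $\hat u_e$. This is the objective of Modi et al. (2021) and Zhang et al. (2022) used in VoX, with different discriminators. Online regression can be avoided at a polynomial cost.

**Proposition 3.3 (Batch regression suffices).** Step 1 can be replaced by $M$ least-squares fits over $\mathcal F$. Theorem 3.1 then holds with $(n+\eta^{-2})^7$ in place of $n+\eta^{-2}$.

**The role of feature realizability.** One might expect the same equivalence for any Bellman complete class, as long as the transitions have low rank. This is false. Recall that $(\mathcal G_h)_{h\le H}$ is *Bellman complete* if $\mathcal G_H$ contains the mean reward at layer $H$ and $\mathcal G_h$ contains the optimal Bellman backup of every member of $\mathcal G_{h+1}$.

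**Theorem 3.4 (Separation).** For every $H\ge3$, there are a family of MDPs of horizon $H$ and classes $(\mathcal G_h)$ with $\log|\mathcal G_h|=O(H)$ such that:

1. In every MDP of the family, $(\mathcal G_h)$ is Bellman complete and the transition kernels have rank at most $H+2$.
2. For every $\eta\in(0,1)$, the class $\{\alpha g:|\alpha|\le1,\ g\in\bigcup_h\mathcal G_h\}$ has an $(O(H\log H/\eta^2),\eta)$-bandit algorithm.
3. Any learner that finds a $1/4$-optimal policy with probability $9/10$ throughout the family needs $\Omega(2^H)$ episodes.

Here the bandit class does not contain differences of backups. In a Low-Rank MDP with realizable features it does, and this is how we control the spanner's residual.

**Analysis and proof techniques.** The functions $U_h$ need not be optimistic. We prove instead that $W_h$ becomes optimistic once one particular, unknown error function is added to it (Lemma E.3). The bonuses are nonnegative and have small mean under all earlier policies. Their mean under any policy is linear in $dH$ coordinates. A determinant argument then shows that, within $K$ rounds, some policy collects little of its own bonus. That policy is near-optimal.

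## 4 Discussion

In a Low-Rank MDP, rich observations, an unknown representation and a long horizon add only polynomial factors to the cost of choosing a good action at one state. Any future improvement for these bandit problems carries over to reinforcement learning.

Several questions remain. We have not optimized the powers of $d$ and $H$. Our guarantee concerns the final policy, and we do not know whether optimal *regret* rates transfer in the same way. Unlike VoX, BanditLift uses the reward while it explores. Finally, its efficiency is relative to the stated oracles, and we do not know whether batch regression alone can preserve the rate.

## References

- A. Agarwal, S. Kakade, A. Krishnamurthy, W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. NeurIPS, 2020.
- A. Agarwal, T. Zhang. Non-linear reinforcement learning in large action spaces: Structural conditions and sample-efficiency of posterior sampling. COLT, 2022.
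- K. Amin, M. Kearns, U. Syed. Bandits, query learning, and the haystack dimension. COLT, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- A. Bhaskara, S. Mahabadi, A. Vakilian. Tight bounds for volumetric spanners and applications. NeurIPS, 2023.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press, 2006.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. NeurIPS, 2021.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
- C. Fan. Computationally efficient reinforcement learning under linear Bellman completeness. arXiv:2612.08768, 2026.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
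- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- D. Foster, A. Rakhlin. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. ICML, 2020.
- E. Hazan, Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. JMLR, 2016.
- R. Huang, D. Li, Y. Liang, J. Yang. Breaking the computational barrier: Provably efficient actor-critic for low-rank MDPs. arXiv:2605.01242, 2026.
- N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.
- C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms.* Cambridge University Press, 2020.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR, 2004.
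- Z. Mhammedi, A. Block, D. Foster, A. Rakhlin. Efficient model-free exploration in low-rank MDPs. NeurIPS, 2023.
- A. Modi, J. Chen, A. Krishnamurthy, N. Jiang, A. Agarwal. Model-free representation learning and exploration in low-rank MDPs. arXiv:2102.07035, 2021.
- M. Oprescu, A. Bennett, N. Kallus. Low-rank MDPs with continuous action spaces. AISTATS, 2024.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- D. Russo, B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
- M. Uehara, X. Zhang, W. Sun. Representation learning for online and offline RL in low-rank MDPs. ICLR, 2022.
- R. Wang, R. Salakhutdinov, L. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
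- X. Zhang, Y. Song, M. Uehara, M. Wang, A. Agarwal, W. Sun. Efficient reinforcement learning in block MDPs: A model-free representation learning approach. ICML, 2022.
- Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

## Appendix A. Additional Related Work

**Decision-estimation coefficient.** Running an algorithm on a reference model to extract an exploration distribution is the argument behind the lower bounds of Foster et al. (2021, 2023). Rehearse is a constructive version of that argument, applied at several scales. Pairing such distributions with online regression follows Foster and Rakhlin (2020). The general upper bounds of that theory involve the coefficient of the whole MDP class and the cost of estimating a model, which is unbounded here.

**Spanners.** Barycentric spanners are due to Awerbuch and Kleinberg (2008). BonusSpanner is a noisy, regularized form of determinant local search for volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). VoX spans the mean features of policies, whereas we span the backups of error functions.

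**Other work on linear structure.** With *known* features, the sample complexity need not depend on the number of actions (Jin et al., 2020; Fan, 2026). Recent work on unknown features has pursued sharper rates and simpler oracles (Huang et al., 2026; arXiv:2612.28975). Rohatgi and Foster (2025) give cryptographic evidence that realizable regression alone does not suffice for exploration in Low-Rank MDPs, so some additional oracle such as (3) is to be expected.

**Proof ideas.** Proposition 3.3 uses an induction similar to forward training in imitation learning (Ross and Bagnell, 2010). Theorem 3.4 nests a familiar bandit construction in which some arms encode the identity of the best arm (see Amin et al., 2011).

## Appendix B. Organization of the Appendix

Appendices C and D give guarantees for the two subroutines. Appendix E proves Theorem 3.1 and Proposition 3.3. Appendix F proves Corollary 3.2 and justifies Table 1. Appendix G proves Theorem 3.4. Appendix H contains a potential lemma.

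## Appendix C. Generic Guarantee for Rehearse

**Lemma C.1.** Fix $x$, a function $g:\mathcal A\to[-1,1]$, and $f\in\mathcal F$. Let $(S,\hat a)=$ Rehearse$(x,g)$ and $Z=\sum_{a\in S}(f(x,a)-g(a))^2$. Then:

1. $|f(x,\hat a)-g(\hat a)|\le\eta\sqrt Z$ always.
2. With probability at least $1-\eta$, we have $\max_af(x,a)\le g(\hat a)+7\eta(1+Z)$.

**Proof.** Write $f(a)$ for $f(x,a)$. Every recommendation $a$ appears at least $\eta^{-2}$ times in $S$, so $|f(a)-g(a)|\le\eta\sqrt Z$. This proves the first claim.

Consider one run at scale $j$, with pulls $a_1,\dots,a_n$. Call it *misleading* if
$$\sum_{i\le n}4^{-j}(f(a_i)-g(a_i))^2\le\tfrac1{16} \tag{4}$$
and its recommendation is not $2^j\eta$-optimal for $f$. We compare three laws for the run.

- Under $\mathbb P$, answers have mean $2^{-j}g$.
- Under $\mathbb Q$, answers have mean $2^{-j}f$.
- Under $\mathbb P'$, answers have mean $2^{-j}g$ as long as the partial sum in (4), including the current pull, is at most $1/16$. Afterwards they have mean $2^{-j}f$.

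Since $2^{-j}f\in\mathcal F$, a run is misleading with $\mathbb Q$-probability at most $1/4$. A misleading run never triggers the switch, so the event has the same probability under $\mathbb P$ and $\mathbb P'$.

The KL divergence between $\pm1$ variables with means $u,v\in[-\frac12,\frac12]$ is at most $(u-v)^2/(1-v^2)\le\frac43(u-v)^2$. By the chain rule, $\mathrm{KL}(\mathbb P'\|\mathbb Q)\le1/12$. By Pinsker's inequality, the total variation distance is less than $1/4$. So each simulated run is misleading with probability at most $1/2$.

With probability at least $1-L2^{-R}\ge1-\eta$, every scale therefore has a run that is not misleading. Assume this. Let $j\ge1$ be the least integer with $2^j\ge4\sqrt Z$, so that $2^j\le2+8\sqrt Z$.

If $j\le L$, then every run at scale $j$ satisfies (4). Hence some recommendation $a$ is $2^j\eta$-optimal, and
$$\max f\le f(a)+2^j\eta\le g(a)+\eta\sqrt Z+2^j\eta\le g(\hat a)+2\eta+9\eta\sqrt Z.$$
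If $j>L$, then $4\sqrt Z>1/\eta$. Thus $8\eta\sqrt Z>2\ge\max f-g(\hat a)$, and the same bound holds. Finally, $2+9\sqrt Z\le7(1+Z)$. ∎

## Appendix D. Generic Guarantee for BonusSpanner

Fix transitions $(x_i,a_i,s_i')_{i\le N}$ from one layer, and let $P$ be that layer's backup operator. Identify a function of $(x,a)$ with its vector of values on the sample, and equip $\mathbb R^N$ with $\langle u,v\rangle_N=\frac1N\sum_iu_iv_i$. For $e\in\mathcal E$, let $v_e=Pe$, and define the noise vector $\xi_e=(e(s_i')-v_e(x_i,a_i))_{i\le N}$.

**Lemma D.1.** Suppose that every $e\in\mathcal E$ takes values in $[0,2\sigma H]$, and that
$$|\langle\xi_e,u-u'\rangle_N|\le\rho\|u-u'\|_N+\rho^2\qquad\text{for all }e\in\mathcal E,\ u,u'\in\mathcal F. \tag{5}$$
Then BonusSpanner stops after at most $d\log_2(1+2/\lambda)$ insertions and returns a set $I$ with $|I|<2d$. Moreover, for every $e\in\mathcal E$ there is $\beta\in\mathbb R^I$ with
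$$\|\beta\|\le3,\qquad\Big\|P\Big(e-\sum_{e'\in I}\beta_{e'}e'\Big)\Big\|_N^2\le9\lambda .$$

**Proof.** By (1), the vectors $v_e$ belong to $\mathcal F$ and lie in a common subspace of dimension at most $d$. Optimality of $\hat u_e$ and (5) give
$$\|\hat u_e-v_e\|_N^2\le2\langle\xi_e,\hat u_e-v_e\rangle_N\le2\rho\|\hat u_e-v_e\|_N+2\rho^2.$$
Hence $\|\hat u_e-v_e\|_N\le3\rho$.

*Part I: The score is accurate.* Define the noiseless score
$$\Delta^\circ(e;I)=\min_\beta\Big\{\Big\|v_e-\sum_{e'\in I}\beta_{e'}v_{e'}\Big\|_N^2+\lambda\|\beta\|^2\Big\}.$$
We claim that, whenever $|I|\le2d$,
$$0.9\,\Delta^\circ(e;I)-0.1\lambda\;\le\;\Delta(e;I)\;\le\;1.1\,\Delta^\circ(e;I)+0.1\lambda. \tag{6}$$

Fix $\beta$, and put
$$p=\sum_{e'}\beta_{e'}\hat u_{e'},\qquad w=\sum_{e'}\beta_{e'}v_{e'}-v_e,\qquad a=\|w\|_N,\qquad b=\sqrt\lambda\,\|\beta\|.$$
Let $\gamma=1/50$. The choice of $\rho$ gives $\rho\le\gamma\sqrt\lambda$ and $\rho\|\beta\|_1\le\gamma b$. Expanding the squares,
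$$\mathcal L(p;e)-\mathcal L(\hat u_e;e)=\|p-v_e\|_N^2-\|\hat u_e-v_e\|_N^2-2\langle\xi_e,p-\hat u_e\rangle_N.$$

We bound the three terms in turn.

- Since $\|p-v_e-w\|_N\le3\rho\|\beta\|_1\le3\gamma b$, the first term is within $6\gamma ab+9\gamma^2b^2$ of $a^2$.
- The second term has size at most $9\gamma^2\lambda$.
- For the third, write $p-\hat u_e=w+\sum_{e'}\beta_{e'}(\hat u_{e'}-v_{e'})-(\hat u_e-v_e)$. Both $w/(1+\|\beta\|_1)$ and $0$ belong to $\mathcal F$. Applying (5) to each piece gives
$$|\langle\xi_e,p-\hat u_e\rangle_N|\le\rho a+5\rho^2(1+\|\beta\|_1)\le\gamma\sqrt\lambda\,a+5\gamma^2(\lambda+\sqrt\lambda\,b).$$

By the AM–GM inequality, $\mathcal L(p;e)-\mathcal L(\hat u_e;e)+b^2$ differs from $a^2+b^2$ by at most
$$(4\gamma+24\gamma^2)(a^2+b^2+\lambda)\le0.1\,(a^2+b^2+\lambda).$$
Minimizing over $\beta$ proves (6).

*Part II: Size and termination.* Work in orthonormal coordinates on the common subspace, and let $\Sigma_I=\lambda\,\mathrm{Id}+\sum_{e\in I}v_ev_e^\top$. The ridge regression identity gives
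$$\Delta^\circ(e;I)=\lambda\,v_e^\top\Sigma_I^{-1}v_e.$$
Consequently, inserting a new element $e$ multiplies $\det\Sigma_I$ by $1+\Delta^\circ(e;I)/\lambda$.

Suppose that $|I|\le2d$ and no element can be deleted. By (6), every $e\in I$ has $\Delta^\circ(e;I\setminus\{e\})>\lambda$. The Sherman–Morrison formula then gives $v_e^\top\Sigma_I^{-1}v_e>1/2$. These quantities sum to at most $d$, so $|I|<2d$. By induction, $|I|\le2d$ at all times, and (6) always applies.

By (6), an inserted element has $\Delta^\circ>7\lambda$. It is new, because members of $I$ have $\Delta^\circ\le\lambda$. A deleted element has $\Delta^\circ\le3\lambda$. So each insertion multiplies the determinant by more than $8$, and each deletion divides it by at most $4$.

There are never more deletions than insertions. After $t$ insertions we therefore have
$$2^t\le\det(\Sigma_I/\lambda)\le(1+2/\lambda)^d,$$
where the upper bound uses $\|v_e\|_N\le1$ and $|I|\le2d$.

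*Part III: The spanning property.* At termination, $\Delta(e;I)\le8\lambda$ for every $e\in\mathcal E$. By (6), $\Delta^\circ(e;I)\le9\lambda$. The minimizing $\beta$ has both stated properties. ∎

## Appendix E. Analysis: Proof of Theorem 3.1

### E.1 Boundedness and Concentration

Fix a round $k$. Write $\bar{\mathbb E}_h$ for the expectation over a seeded state at layer $h$ under $\bar\pi$. Define
$$f_h=\sigma\langle\theta_h^\star,\phi_h^\star\rangle+P_hU_{h+1},\qquad Z_h(s)=\sum_{a\in S_s}(f_h(x,a)-g_s(a))^2.$$
If $|I_{h+1}|\le2d$, then $\|U_{h+1}\|_\infty\le\sigma H+12d\sigma H\le13d\sigma H$. By (1) and the choice of $\sigma$, we then have $f_h\in\mathcal F$, and the labels in Step 1 lie in $[-1,1]$. The same is immediate for $h=H$.

**Lemma E.1.** Condition on everything that precedes layer $h$ of round $k$, and suppose that $h=H$ or $|I_{h+1}|\le2d$. With probability at least $1-\delta/(2KH)$, the following hold, the last three when $h\ge2$.

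- (a) $\bar{\mathbb E}_hZ_h\le1$.
- (b) Every $\tilde e=\tilde e_{f,f'}$ satisfies $\hat{\mathbb E}\tilde e\le2\bar{\mathbb E}_h\tilde e+\eta$ and $\bar{\mathbb E}_h\tilde e\le2\hat{\mathbb E}\tilde e+\eta$.
- (c) Every $u\in\mathcal F$ satisfies $\mathbb E\,u(x,a)^2\le2\|u\|_N^2+\rho^2$, where $(x,a)$ is distributed as in the transitions of Step 4.
- (d) Condition (5) holds for those transitions.

**Proof.** For (a), let $y_t$ be the $t$-th label, and let $X_t=(g_t-y_t)^2-(f_h-y_t)^2$, evaluated on the $t$-th example. Given the earlier examples,
$$\mathbb E_tX_t=\mathbb E_t(g_t-f_h)^2,\qquad|X_t|\le4,\qquad\mathbb E_tX_t^2\le16\,\mathbb E_tX_t.$$
Freedman's inequality gives $\sum_t\mathbb E_tX_t\le2\sum_tX_t+O(\log(KH/\delta))$. The oracle's regret bounds $\sum_tX_t$, so $\frac1N\sum_t\mathbb E_tX_t\le\rho^2$. By the definition of the seed, $\bar{\mathbb E}_hZ_h$ is $M$ times this average. Since $M\rho^2\le1$, (a) follows.

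For the other claims, condition also on $g_1,\dots,g_N$, and note that Step 4 uses fresh samples. Restricting $\theta$ to an $N^{-2}$-net of the unit ball gives a class $\mathcal F_0\subseteq\mathcal F$ with $\log|\mathcal F_0|\le\log|\Phi|+d\log(3N^2)$. Rounding $f$ and $f'$ to $\mathcal F_0$ changes $\tilde e_{f,f'}$ by at most $42M/N^2\le42/N$.

Claims (b) and (c) follow from the multiplicative Chernoff bound for variables in $[0,1]$, a union bound over the net, and $\rho^2\le\eta$.

For (d), condition on the pairs $(x_i,a_i)$. For fixed $\tilde e$, the entries of $\xi_{\tilde e}$ are independent, centered and bounded by one. For fixed $u,u'$, Hoeffding's inequality gives
$$|\langle\xi_{\tilde e},u-u'\rangle_N|\le\|u-u'\|_N\sqrt{2\log(2/\delta')/N}$$
with probability at least $1-\delta'$. Take a union bound over $\mathcal F_0^4$. The rounding error is $O(1/N)$, which is at most $\rho^2$ for large $c$. Members of $\mathcal E$ are multiples of the functions $\tilde e$ by scalars in $(0,1]$, so they inherit the bound. ∎

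By (d) and Lemma D.1, we get $|I_h|<2d$, which is the hypothesis needed at the next layer. So the conclusions of Lemma E.1 hold for all $k$ and $h$ with probability at least $1-\delta/2$. We assume this from now on. By (b) and the normalization in Step 4,
$$\bar{\mathbb E}_h\,e\le59\eta\quad\text{for all }e\in\mathcal E,\qquad\text{and hence}\qquad\bar{\mathbb E}_hb_h\le354\,d\eta. \tag{7}$$

### E.2 The True Error Functions

We now define an error function $e_h$ and a residual $\zeta_h$ for each layer. They appear only in the analysis. Set $\zeta_{H+1}=0$.

**Lemma E.2.** For $h=H,\dots,1$, the function $f_h'=P_h\zeta_{h+1}$ belongs to $\mathcal F$, and $e_h=\tilde e_{f_h,f_h'}$ satisfies $\bar{\mathbb E}_he_h\le14\eta$. For $h\ge2$, there is a function $\zeta_h$ such that
$$e_h\le b_h+\zeta_h,\qquad\|\zeta_h\|_\infty\le14d\sigma H,\qquad\bar{\mathbb E}_{h-1}\sum_{a\in S_s^0}(P_{h-1}\zeta_h)(x,a)^2\le1. \tag{8}$$

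**Proof.** We use backward induction, starting from $f'_H=0$. The bound on $\|\zeta_{h+1}\|_\infty$ and (1) give $f_h'\in\mathcal F$. Lemma E.1(a) and the last part of (8) at layer $h+1$ give $\bar{\mathbb E}_he_h\le7\eta+7\eta$.

Now let $h\ge2$. By Lemma E.1(b), $\hat{\mathbb E}e_h\le29\eta$. The normalization therefore leaves $e_h$ unchanged, and $e_h\in\mathcal E$. Take the coefficients $\beta$ that Lemma D.1 provides for $e_h$, and put
$$\zeta_h=e_h-\sum_{e\in I_h}\beta_e\,e.$$
The first two parts of (8) follow from $|\beta_e|\le3$, $|I_h|<2d$ and $0\le e\le2\sigma H$. In particular, $P_{h-1}\zeta_h\in\mathcal F$. By Lemmas D.1 and E.1(c), the last expression in (8) is at most $M(18\lambda+\rho^2)\le1$. ∎

**Lemma E.3 (Optimism up to the true error).** For all $h$ and $x$,
$$\sigma V_h^\star(x)\le\mathbb E_\omega\big[W_h(x,\omega)+e_h(x,\omega)\big]+15\eta(H-h+1).$$

**Proof.** We use backward induction. Let $\kappa=15\eta(H-h)$. The induction hypothesis and (8) give
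$$\sigma V_{h+1}^\star\le\mathbb E_\omega[U_{h+1}+\zeta_{h+1}]+\kappa,$$
and this is trivial for $h=H$. Applying the Bellman equation,
$$\sigma V_h^\star(x)\le\max_af_h(x,a)+\max_af_h'(x,a)+\kappa.$$

Apply Lemma C.1 to the pair $(f_h,g_s)$, conditionally on the index $t$, and to the pair $(f_h',0)$. With probability at least $1-2\eta$ over $\omega$,
$$\sigma V_h^\star(x)\le g_s(\hat a_s)+7\eta Z_h(s)+7\eta\sum_{a\in S_s^0}f_h'(x,a)^2+14\eta+\kappa. \tag{9}$$

We claim that (9) implies $\sigma V_h^\star(x)\le W_h(s)+e_h(s)+14\eta+\kappa$. There are three cases.

- If $g_s(\hat a_s)$ is clipped from above, then $W_h(s)=\sigma(H-h+1)\ge\sigma V_h^\star(x)$.
- If $e_h(s)=2\sigma H$, then $W_h(s)+e_h(s)\ge\sigma H\ge\sigma V_h^\star(x)$.
- Otherwise $W_h(s)\ge g_s(\hat a_s)$, and $e_h(s)$ equals the sum of the two error terms in (9).

When (9) fails, we still have $\sigma V_h^\star(x)\le W_h(s)+2\sigma H$. This costs at most $2\eta\cdot2\sigma H\le\eta$ in expectation. ∎

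### E.3 Concluding the Proof of Theorem 3.1

Let $\chi_h(s)=|g_s(\hat a_s)-f_h(x,\hat a_s)|$. Lemmas C.1 and E.1(a) give
$$\bar{\mathbb E}_h\chi_h\le\eta\,\bar{\mathbb E}_h\sqrt{Z_h}\le\eta.$$
Using the functions from round $k$, define for any policy $\pi$
$$G_k(\pi)=\sum_{h=1}^H\mathbb E^\pi\,\mathbb E_\omega\big[(\chi_h+b_h)(x_h,\omega)\big]\ \ge0.$$

*Step 1: Suboptimality is bounded by $G_k(\pi^k)$.* Bonuses are nonnegative, so $U_{h+1}\ge-\sigma(H-h)$ and $f_h\ge-\sigma(H-h+1)$. It follows that $W_h(s)\le\max\{g_s(\hat a_s),f_h(x,\hat a_s)\}$, and hence
$$U_h(s)\le f_h(x,\hat a_s)+\chi_h(s)+b_h(s).$$
Unrolling this along $\pi^k$ gives $\bar{\mathbb E}_1U_1\le\sigma J(\pi^k)+G_k(\pi^k)$. Recall that $U_1=W_1$, and that the law of $x_1$ does not depend on the policy. Lemmas E.2 and E.3 at $h=1$ now yield
$$\sigma\big(J^\star-J(\pi^k)\big)\le G_k(\pi^k)+29H\eta. \tag{10}$$

*Step 2: Some round has small $G_k(\pi^k)$.* Let $\tau=355KHd\eta$. By (7) and the bound on $\chi_h$, we have $\sum_{j<k}G_k(\pi^j)\le\tau$. The terms are nonnegative, so $\sum_{j<k}G_k(\pi^j)^2\le\tau^2$.

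Define
$$m(\pi)=\big(1,\ \mathbb E^\pi\phi_1^\star(x_1,a_1),\ \dots,\ \mathbb E^\pi\phi^\star_{H-1}(x_{H-1},a_{H-1})\big).$$
This vector has dimension at most $dH$ and satisfies $\|m(\pi)\|^2\le H$. Since $0\le\chi_h+b_h\le3$, equation (1) gives $G_k(\pi)=\langle w_k,m(\pi)\rangle$ for some $w_k$ with $\|w_k\|^2\le36dH$.

Let
$$\Sigma_k=\frac{\eta^2}{36dH}\,\mathrm{Id}+\sum_{1\le j<k}m(\pi^j)m(\pi^j)^\top.$$
Then $w_k^\top\Sigma_kw_k\le\eta^2+\tau^2\le2\tau^2$. If $G_k(\pi^k)>2\tau$, the Cauchy–Schwarz inequality gives $m(\pi^k)^\top\Sigma_k^{-1}m(\pi^k)>2$. By Lemma H.1 and the choice of $K$, this cannot happen in every round.

*Step 3: Conclusion.* By (10), some round $k$ satisfies
$$J^\star-J(\pi^k)\le\frac{2\tau+29H\eta}\sigma=O\big(d^{7/2}H^3\,\eta\log(dH/\eta)\big)\le\frac\varepsilon2,$$
provided $C$ is large enough. By Hoeffding's inequality, the final step estimates every $J(\pi^k)$ to within $\varepsilon/4$ with probability at least $1-\delta/2$. The returned policy is then $\varepsilon$-optimal.

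The algorithm uses at most $K(3H+1)N$ episodes. Since $K=\tilde O(dH)$, $N=\tilde O\big(dM(d+\log(|\Phi|/\delta))\big)$ and $M=\tilde O(n+\eta^{-2})$, this is the stated bound. ∎

### E.4 Proof of Proposition 3.3

The analysis uses Step 1 of Algorithm 3 only through Lemma E.1(a). It therefore suffices to find a single predictor for which that bound holds.

Start from $g^1=0$. For $i=1,\dots,M$, collect $N'$ examples as in Step 1, with the predictor fixed to $g^i$. Let $g^{i+1}$ be the least-squares fit over $\mathcal F$ to these examples. Write $S(g)$ for the list produced by rehearsing on $g$, in order of generation.

Take $N'=\tilde O\big(M^6(d+\log(|\Phi|/\delta))\big)$. The usual bound for well-specified least squares gives mean squared error at most $1/(100M^6)$ in all $M$ fits, with failure probability at most $\delta/(8KH)$. On that event,
$$\bar{\mathbb E}_h\sum_{a\in S(g^i)}|g^{i+1}(x,a)-f_h(x,a)|\le\epsilon_0:=\frac1{10M^2}. \tag{11}$$

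Couple all rehearsals at a state $x$. They share the internal randomness of $\mathsf B$, and they generate the answer at position $l$ by thresholding a shared uniform variable. Let $p_i$ be the probability, over $x$ and this randomness, that $S(g^i)$ and $S(f_h)$ differ within their first $\min\{i,M\}$ entries. Then $p_1=0$.

Suppose that $S(g^i)$ and $S(f_h)$ agree on their first $i$ entries. Then $S(g^{i+1})$ agrees with $S(f_h)$ on its first $\min\{i+1,M\}$ entries, unless $g^{i+1}$ and $f_h$ give different answers at some position $l\le i$ of $S(f_h)$.

Agreement of the lists through position $l$ is determined before the $l$-th uniform variable is used. Given that agreement, the two answers differ with probability at most $|g^{i+1}-f_h|$ evaluated at the $l$-th entry of $S(g^i)$. Summing over $l$ and using (11) gives $p_{i+1}\le p_i+\epsilon_0$.

It follows that $S(g^{M+1})=S(g^M)$ except with probability $2M\epsilon_0$. With the predictor $g^{M+1}$, we always have $Z_h\le4M$, so (11) gives
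$$\bar{\mathbb E}_hZ_h\le4M\cdot2M\epsilon_0+2\epsilon_0\le1.$$
The new step uses $MN'$ episodes, which gives the stated bound. ∎

## Appendix F. Characterization and Applications

**Proof of Corollary 3.2.** The upper bound is Theorem 3.1 with $\delta=1/10$.

For the lower bound, a bandit instance $(x,f)$ is a Low-Rank MDP of horizon one that starts at $x$. Run a reinforcement learning algorithm on it, and recommend an action drawn from the returned policy. If that policy is $\varepsilon$-optimal, Markov's inequality shows that the action is $6\varepsilon$-optimal with probability at least $5/6$. The overall success probability is at least $\frac9{10}\cdot\frac56=\frac34$. ∎

**The term $\eta^{-2}$.** Suppose that $v=\phi(x,a)-\phi(x,a')\ne0$ for some $\phi,x,a,a'$, and let $\eta\le\|v\|/8$. Consider the two instances $\theta=\pm4\eta v/\|v\|^2$. They share no $\eta$-optimal action, and all their means are at most $4\eta/\|v\|$ in absolute value. Pinsker's inequality gives $\mathsf N_{\rm B}(\eta)=\Omega(\|v\|^2/\eta^2)$.

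**Examples.** Table 1 follows by inserting the following bandit bounds into Theorem 3.1.

- *Finite actions.* Median elimination gives $n=O(A/\eta^2)$ (Even-Dar et al., 2006).
- *Linear embeddings.* Suppose that, at each $x$, the functions $f(x,\cdot)$ lie in a known $m$-dimensional space. Least squares on a G-optimal design gives $n=\tilde O(m^2/\eta^2)$ (Lattimore and Szepesvári, 2020).
- *Hölder features.* Median elimination on a grid gives $n=O(\eta^{-2-m/\beta})$. For optimality, let $\Phi$ consist of $\Theta(\varepsilon^{-m/\beta})$ disjoint bumps of height $\Theta(\varepsilon)$, so that $\log|\Phi|=O(\log(1/\varepsilon))$. The standard finite-armed lower bound argument (Mannor and Tsitsiklis, 2004) gives $\Omega(\varepsilon^{-2-m/\beta})$.
- *A ReLU unit.* Let $\phi(x,a)=(1,\langle w(x),a\rangle_+)/\sqrt2$ on the unit ball, where $\|w(x)\|\le1$ and the map $w$ ranges over any finite class. Then $f(x,a)=c_0+c_1\langle w(x),a\rangle_+$, and $f(x,a)-f(x,-a)=\langle v,a\rangle$ with $v=c_1w(x)$.  Pulling the signed coordinate vectors $O(m^2/\eta^2)$ times in total gives an estimate $\hat v$ with $\|\hat v-v\|\le\eta/4$ with probability $9/10$. The action $0$ is optimal if $c_1\le0$, and $\hat v/\|\hat v\|$ is $\eta/2$-optimal otherwise. Comparing the two takes $O(\eta^{-2})$ further pulls. In contrast, the eluder dimension of ReLU units can be exponential in $m$ (Dong et al., 2021).

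## Appendix G. Proof of Theorem 3.4

**Construction.** Let $\mathcal I=\{i\in\{0,1\}^H:i_1=1\}$ and $c_h=2^{1-h}$.

- The states are $y_1,\dots,y_H$, a state $z_i$ for each $i\in\mathcal I$, and $\bot$.
- The actions are $o_1,\dots,o_H$, an action $a_i$ for each $i\in\mathcal I$, and $a_\bot$.

The MDP $\mathcal M_i$ starts at $y_1$. At layers $h<H$, rewards are zero and the transitions are as follows.

- From $y_k$, action $o_l$ leads to $y_l$.
- From $y_k$, action $a_i$ leads to $z_i$ with probability $c_hi_k$.
- From $z_i$, every action leads to $z_i$.
- All remaining probability goes to $\bot$. In particular, this applies to $z_j$ for $j\ne i$.

At layer $H$, the reward is Bernoulli and does not depend on the action. Its mean is $1$ at $z_i$, is $c_{H+1}(1+i_k)$ at $y_k$, and is $0$ elsewhere.

Only $H+2$ next states occur in $\mathcal M_i$, which bounds the rank. Backward induction shows that the optimal values satisfy $V_h^i(y_k)=c_{h+1}(1+i_k)$ and, for $h<H$,
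$$Q_h^i(y_k,o_l)=c_{h+2}(1+i_l),\qquad Q_h^i(y_k,a_i)=c_hi_k.$$
All other actions at $y_k$ have value zero.

**The class.** Let $\mathcal G_H=\{Q_H^i:i\in\mathcal I\}$. Let $\mathcal G_h$ consist of the backups of all members of $\mathcal G_{h+1}$ in all of the MDPs $\mathcal M_j$. Bellman completeness holds by construction.

Call a nonnegative function *plain* if it vanishes outside the pairs $(y_k,o_l)$. We claim that every member of $\mathcal G_h$ is either some $Q_h^j$ or plain. The backup of $Q_{h+1}^j$ in $\mathcal M_j$ is $Q_h^j$. By induction, every other $g\in\mathcal G_{h+1}$ vanishes at $z_j$ and at $\bot$. Its backup in $\mathcal M_j$ is therefore plain, with value $\max_ag(y_l,a)$ at $(y_k,o_l)$.

This plain backup does not depend on $j$. Hence $|\mathcal G_h|\le|\mathcal I|+|\mathcal G_{h+1}|$, and $|\mathcal G_h|\le H2^{H-1}$.

**The bandits are easy.** Consider the following algorithm.

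1. Estimate the means of $o_1,\dots,o_H$ to within $\eta/32$.
2. Set $\hat\imath_l=1$ exactly when the estimates for $o_l$ and $o_1$ differ by at most $\eta/16$.
3. Estimate the means of $a_{\hat\imath}$ and $a_\bot$ to the same accuracy, and recommend the empirically best action tried.

With $O(H\log H/\eta^2)$ pulls, all estimates are accurate with probability at least $3/4$.

If one of $o_1,\dots,o_H,a_\bot$ is $\eta/2$-optimal, the recommendation is $\eta$-optimal. Otherwise the mean function must be $\alpha Q_h^i(y_k,\cdot)$ with $h<H$, the best action is $a_i$, and $\alpha c_h>\eta/2$. In that case the means of $o_l$ and $o_1$ are equal if $i_l=1$, and they differ by $\alpha c_{h+2}>\eta/8$ if $i_l=0$. So $\hat\imath=i$, and the recommendation is again $\eta$-optimal.

**Reinforcement learning is hard.** Let $\mathcal M_0$ have zero rewards and the same transitions under the actions $o_l$ at the states $y_k$, with everything else leading to $\bot$. Draw $i$ uniformly from $\mathcal I$, and couple $T$ episodes of a learner in $\mathcal M_i$ with $T$ episodes in $\mathcal M_0$.

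The two runs agree until either $a_i$ is played at some $y_k$, or a nonzero reward is received at some $y_k$. An episode of $\mathcal M_0$ plays at most one action $a_j$ at such a state. Each of the two events therefore has probability at most $2^{1-H}$ per episode, and the runs differ with probability at most $2T\cdot2^{1-H}$.

In $\mathcal M_i$, the optimal value is $1$, and any first action other than $a_i$ yields at most $1/2$. So a $1/4$-optimal policy must begin with $a_i$ with probability at least $1/2$. The policy returned in $\mathcal M_0$ does this for at most two indices $i$. The learner's success probability is thus at most $(2T+2)\,2^{1-H}$, which forces $T=\Omega(2^H)$. ∎

## Appendix H. Helper Lemma

The following is a standard form of the elliptical potential argument.

**Lemma H.1.** Let $v_1,\dots,v_K\in\mathbb R^p$ satisfy $\|v_k\|^2\le V$, and let $\Sigma_k=\lambda_0\,\mathrm{Id}+\sum_{j<k}v_jv_j^\top$ with $\lambda_0>0$. If $v_k^\top\Sigma_k^{-1}v_k\ge1$ for every $k$, then $K\le2p\log_2(2+2V/\lambda_0)$.

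**Proof.** Each step at least doubles the determinant. Bounding the determinant by the trace gives $2^K\le(1+KV/(p\lambda_0))^p$. With $u=K/p$, this implies
$$2^u\le(1+u)(1+V/\lambda_0)\le2^{1+u/2}(1+V/\lambda_0).$$
Taking logarithms completes the proof. ∎
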